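\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}

\begin{document}

\title[Irreversibility of the entropy power inequality]
{A short proof that the entropy power inequality cannot be reversed
over the class of all convex measures}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Bobkov and Madiman showed that, for two independent random variables with
a common convex distribution, the entropy powers of both the sum and the
difference can exceed that of one summand by an arbitrarily large factor.
We give a short proof, which treats both signs at once and computes no
convolution. It consists in conditioning on the smaller of two Pareto variables.
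\end{abstract}

\maketitle

\section{The reversibility problem for convex measures}
\label{sec:intro}

The entropy and the entropy power of a random vector $X$ in $\RR^n$ with
density $f$ are
$$
h(X) = -\int_{\RR^n} f(x)\log f(x)\,dx, \qquad H(X) = e^{2h(X)/n}.
$$
For independent $X$ and $Y$, the inequality of Shannon and Stam
\cite{Sha, Sta} gives
$$
H(X+Y) \geq H(X) + H(Y),
$$
whenever the three entropies exist.

Bounds in the opposite direction need an assumption on the shape of the
distributions. Consider densities
\begin{equation}\label{eq:cvx}
f = V^{-\beta}, \qquad \beta \geq n,
\end{equation}
where $V$ is positive and convex on an open convex set, outside of which $f$
vanishes. The widest of these classes is obtained for $\beta = n$. By
Borell's characterization \cite{Bor}, it consists of the absolutely continuous
{\it convex} probability measures. On the line, the requirement is thus that
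$1/f$ be convex on the supporting interval.

Bobkov and Madiman \cite{BM1} proved that, if
$\beta \geq \max\{2n+1, \beta_0 n\}$ with $\beta_0 > 2$, then independent
vectors with densities \eqref{eq:cvx} satisfy
$H(X+Y) \leq C_{\beta_0}(H(X) + H(Y))$, once each has been subjected to a
suitable volume-preserving linear map (see \cite{MMX} for a survey).
In dimension one such a map can only change the sign. Hence the following
statement, which is the main result of their paper \cite{BM2}
(Theorem~1.3 there), rules out a constant valid for all convex measures.

\begin{theorem}[Bobkov--Madiman]\label{thm:neg}
Let $C$ be any constant. There exist independent real random variables $X$
and $Y$, with a common convex distribution of finite entropy, for which
$$
\min\{H(X+Y), H(X-Y)\} \geq C\,H(X).
$$
\end{theorem}

The proof in \cite{BM2}, the only earlier one known to us, uses the density
$1/(x\log b)$ on $(1,b)$. The densities of $X+Y$ and $X-Y$ are found
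explicitly, and the two entropy integrals are then estimated separately as
$b \to \infty$. We avoid these calculations by using the ordinary Pareto
distributions.

\begin{theorem}\label{thm:pareto}
Let $\gamma > 0$, and let $X$ and $Y$ be independent, each with density
$f(x) = \gamma x^{-1-\gamma}$ on $(1,\infty)$. This distribution is convex
and has finite entropy, and
$$
\min\{H(X+Y), H(X-Y)\} \geq e^{1/\gamma}\,H(X).
$$
\end{theorem}

Theorem~\ref{thm:neg} follows by taking $\gamma$ so small that
$e^{1/\gamma} \geq C$.

The familiar bound $h(X \pm Y) \geq h(X)$ is proved by conditioning on $Y$.
We condition instead on whichever variable is smaller. If its value is $m$,
the other one is distributed as $mX$, and this dilation adds $\log m$ to the
entropy.

Neither ingredient is new. The independence of the minimum and the ratio of
two Pareto variables is the multiplicative form of a classical property of
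exponential order statistics \cite{Ren}, cf.\ also \cite{Jam}; we check it
below in one line. Conditioning on the minimum was recently used by Ky and
Dang \cite{KD} for the opposite purpose, to obtain the sharp upper bound on
$h(X+Y) - h(X)$ for independent copies of a log-concave random variable. Their
Proposition~2.1 rests on a general formula for the entropy of $X+Y$ given
$\min(X,Y)$. Evaluated at the Pareto law, that formula also yields the case of
the sum in \eqref{eq:main} below. The point of this note is that the two
ingredients together give Theorem~\ref{thm:neg}, for both signs, almost
without calculation.

Section~\ref{sec:pf} contains the whole proof. The remarks in
Section~\ref{sec:rmk} are not needed for it; they concern the accuracy of the
bound and examples with bounded support.

\section{Proof of Theorem~\ref{thm:pareto}}
\label{sec:pf}

The function $1/f(x) = x^{1+\gamma}/\gamma$ is convex on $(1,\infty)$, so the
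distribution is convex. Since $\PP(X > x) = x^{-\gamma}$ for $x \geq 1$, the
variable $\log X$ is exponential with mean $1/\gamma$. In particular,
$h(X) = (1+\gamma)\,\EE\log X - \log\gamma$ is finite.

Put
$$
M = \min(X,Y), \qquad T = \frac{\max(X,Y)}{\min(X,Y)}, \qquad
\varepsilon = \operatorname{sign}(X-Y).
$$
For all $m, t \geq 1$,
$$
\PP(M > m,\ T > t,\ \varepsilon = 1)
= \int_m^\infty (ty)^{-\gamma} f(y)\,dy
= \frac12\, m^{-2\gamma}\, t^{-\gamma},
$$
and by symmetry the same holds with $\varepsilon = -1$. Thus $M$, $T$ and
$\varepsilon$ are independent, $T$ is distributed as $X$, and $\log M$ is
exponential with mean $1/(2\gamma)$.

Now write
$$
X + Y = M(T+1), \qquad X - Y = \varepsilon M(T-1).
$$
Given $(M,\varepsilon)$, each of these is an affine function of $T$ with slope
$\pm M$, and therefore has entropy $h(T) + \log M = h(X) + \log M$.
As conditioning does not increase entropy,
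\begin{equation}\label{eq:main}
h(X \pm Y) \,\geq\, h(X \pm Y \mid M, \varepsilon)
\,=\, h(X) + \EE\log M \,=\, h(X) + \frac{1}{2\gamma}.
\end{equation}
Doubling and exponentiating, we obtain Theorem~\ref{thm:pareto}, and with it
Theorem~\ref{thm:neg}. \qed

\medskip
The standard inequality used in \eqref{eq:main} needs no further integrability
assumption here. Since $M \geq 1$, the conditional densities of $X \pm Y$ take
values in $[0,\gamma]$, where $\psi(u) = u\log(\gamma/u)$ is concave and
non-negative. Any density $p \leq \gamma$ has a well-defined entropy, equal to
$\int \psi(p) - \log\gamma$, so Jensen's inequality and Tonelli's theorem
apply.

\section{Remarks}
\label{sec:rmk}

The conditioning loses at most an absolute factor. In the setting of
Theorem~\ref{thm:pareto}, for every $\gamma > 0$,
\begin{equation}\label{eq:two}
e^{1/\gamma} \,\leq\, \frac{H(X \pm Y)}{H(X)} \,\leq\, 9\,e^{1/\gamma}.
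\end{equation}
In particular, $h(X \pm Y)$ is finite. To prove the upper bound, let
$Z = (X+Y)/2$ for the sum and $Z = 1 + |X-Y|$ for the difference. In both cases
$h(X \pm Y) = h(Z) + \log 2$, by scaling and by symmetry respectively.
Moreover $1 \leq Z \leq MT$, so $\EE\log Z \leq 1/a$, where $a = 2\gamma/3$.
The relative entropy of $Z$ with respect to the density $a x^{-1-a}$ on
$(1,\infty)$ is non-negative, and hence
$$
h(Z) \,\leq\, (1+a)\,\EE\log Z - \log a
\,\leq\, 1 + \frac1a - \log a
\,=\, h(X) + \frac{1}{2\gamma} + \log\frac32.
$$
This gives \eqref{eq:two}.

Theorem~\ref{thm:neg} does not ask for bounded support, but the examples of
\cite{BM2} have it, which allows the result to be restated there in terms of
the entropic distance to normality. The same conditioning handles those
examples as well. Let $b > 1$ and $L = \log b$, and let $X$ and $Y$ be
independent with density $1/(Lx)$ on $(1,b)$, so that $h(X) = L/2 + \log L$.
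Define $M$ and $\varepsilon$ as before, and put $W = L^{-1}\log(b/M)$.
Being the maximum of two independent uniform variables on $(0,1)$, this
variable has $\EE W = 2/3$ and $\EE\log W = -1/2$.

Given $(M,\varepsilon)$, the larger of $X$ and $Y$ has density $1/(LWx)$ on
$(M,b)$, whose entropy is $L(1 - W/2) + \log(LW)$. The sum and the difference
are obtained from it by a shift and possibly a reflection. Therefore
$$
h(X \pm Y) \,\geq\, \frac{2L}{3} + \log L - \frac12
\,=\, h(X) + \frac{L}{6} - \frac12.
$$
In other words, $H(X \pm Y) \geq e^{-1}\, b^{1/3} H(X)$ for every $b > 1$.

\end{document}
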